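\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\all}{\mathrm{all}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\pf}{\noindent{\bf Proof }\,}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\bf\Large The Minimal Ruin Probability under Dynamic Reinsurance, up to the Reinsurer's Loading}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An insurer with several lines of business adjusts its reinsurance treaties over time so as to minimize the probability of ruin. In the Cram\'er--Lundberg model, the minimum $\psi$ has been described by a nonlocal Hamilton--Jacobi--Bellman (HJB) equation, by numerical schemes and by limit theorems. We construct a function $\Psi$, from one scalar equation and two integrals, such that
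$$\Psi(x)\le\psi(x)\le(1+\theta)\Psi(x),$$
where $\theta$ is the largest safety loading of the reinsurers. This holds for every capital $x$, any number of lines and all claim distributions with finite mean, and an explicit strategy satisfies the upper bound. The bounds extend to optimal investment. For incentive-compatible treaties the analogous result holds with the factor $(1+\theta)e/(e-1)$, and limited excess-of-loss contracts suffice. As an application, dynamic reinsurance improves on the best fixed treaty by only a bounded factor if and only if the claims satisfy $E[U\log^+U]<\infty$. Examples show that a relative error of order $\theta$ does occur, and that the gain from dynamic reinsurance can be large at ordinary loadings.
\end{abstract}

\noindent{\bf Keywords:} Cram\'er--Lundberg process; Optimal reinsurance; Ruin probability; Lundberg inequality; Limited excess-of-loss; Optimal investment.

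\section{Introduction}
Reinsurance exchanges premium income for protection, and the right amount of it depends on the capital at hand. \cite{S01} formulated the resulting problem of ruin minimization for proportional treaties in the classical risk model, and \cite{HV} treated excess-of-loss (XL) treaties. \cite{S02} combined reinsurance with investment, and \cite{HT} studied further non-proportional contracts, limited XL (LXL) among them. The viscosity theory is developed in \cite{AM}. \cite{MZ} extended it to several lines, each with its own treaty. They compared contract types numerically, and raised the question whether a treaty that moves with the surplus is practical.

These works characterize the value function in the classical model, but give no formula for it. Formulas are available in the diffusion approximation, where a constant XL treaty is optimal \citep{MeZ,HT}. \cite{LLY} allow arbitrary retention functions and prove convergence to the diffusion value under an exponential moment condition. For the jump model itself there are Lundberg bounds and Cram\'er--Lundberg approximations for particular classes of controls; see \cite{GGS}, \cite{S04,S08} and, recently, \cite{KS}. They identify the exponential rate of decay, with constants that depend on the claim distribution.

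In this paper we solve the multi-line problem, over all treaties, up to the factor $1+\theta$ (Theorem \ref{main}). With a loading of $20\%$, the minimal ruin probability is thus known to within $20\%$, however small it is and however heavy the tails are. To our knowledge, no formula with a relative error bounded independently of both the claim distribution and the capital was previously available. We then treat LXL treaties (Theorem \ref{lxl}) and investment (Theorem \ref{inv}), and determine when a fixed treaty is nearly as good as a dynamic one (Theorem \ref{gap}).

Some ingredients are known. The contract shapes that appear, truncated and limited XL, are those of one-period problems \citep{GZ,CT,AY}. The treaty that maximizes the adjustment coefficient is classical; see \cite{W} and \citet[Theorem 4.1]{LLY}. Comparison with a modified approximate solution is used by \cite{CY} and \cite{LLY}. The new steps are the construction of $\Psi$, and the observation that its log-convexity turns $(1+\theta)\Psi$ into a bound in the opposite direction.

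Section 2 describes the model. Section 3 contains the main results, Section 4 two examples and Section 5 a discussion. The lemmas are proved in the Appendix.

\section{Model formulation}
There are $n$ independent lines. Claims on line $k$ arrive at Poisson rate $\beta_k>0$. Their sizes are positive and i.i.d., with distribution $F_k$ and finite mean. Let $\nu$ be the measure on pairs $(k,u)$ given by $\nu(\{k\}\times du)=\beta_kF_k(du)$, with total mass $\beta=\sum_k\beta_k$. The index $k$ is suppressed under integrals with respect to $\nu$.

A \emph{treaty} is a vector $R=(R_1,\dots,R_n)$ of Borel functions with $0\le R_k(u)\le u$, where $R_k(u)$ is the part of a claim $u$ that the insurer retains. The reinsurer of line $k$ uses the expected value principle with loading $\theta_k>0$. Put
$$\lambda_k=1+\theta_k,\qquad \theta=\max_k\theta_k,\qquad \Lambda=1+\theta .$$
If $p$ is the total gross premium rate, the price of $R$ and the net premium rate are
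$$q(R)=\int\lambda\,(u-R)\,d\nu,\qquad p_R=p-q(R).$$
As usual, we assume that the business is profitable and that full reinsurance is not affordable:
\begin{equation}\label{ass}
\int u\,d\nu<p<\int\lambda u\,d\nu .
\end{equation}
Let $\kappa=\int\lambda u\,d\nu-p>0$. Then $p_R\le\Lambda\int R\,d\nu-\kappa$, and $R\le\varepsilon_0+N1_{\{R>\varepsilon_0\}}+u1_{\{u>N\}}$. Taking $\varepsilon_0$ small and $N$ large, we obtain constants $\varepsilon_0,D>0$ such that
\begin{equation}\label{ui}
p_R\le-\kappa/2+D\,\nu(R>\varepsilon_0)\qquad\text{for every treaty }R .
\end{equation}

We use four families of treaties, each contained in the next:
\begin{itemize}
\item[(1)] $\cR_{XL}$, where $R_k(u)=u\wedge M_k$ with priorities $M_k\in[0,\infty]$;
\item[(2)] $\cR_{LXL}$, where $R_k(u)=u-(u\wedge L_k-M_k)^+$ with $M_k,L_k\in[0,\infty]$;
\item[(3)] $\cR_{IC}$, the incentive-compatible treaties, for which $R_k(u)$ and $u-R_k(u)$ are nondecreasing;
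\item[(4)] $\cR_\all$, all treaties.
\end{itemize}
Every combination of proportional, XL and LXL contracts belongs to $\cR_{IC}$. A \emph{menu} is any set $\cR$ of treaties that contains $\cR_{XL}$.

A strategy is an $\cR$-valued process $(R_t)$, predictable as a function of $(t,\omega,k,u)$. If the $i$th claim occurs at time $T_i$ on line $k_i$ and has size $U_i$, the surplus is
$$X_t=x+\int_0^tp_{R_s}\,ds-\sum_{T_i\le t}(R_{T_i})_{k_i}(U_i).$$
With $\tau=\inf\{t\ge0:X_t<0\}$, the minimal ruin probability is
$$\psi_\cR(x)=\inf P(\tau<\infty\mid X_0=x),$$
the infimum being over all strategies. We write $\psi_{XL},\psi_{LXL},\psi_{IC},\psi_\all$ for the four families. For a function $f$ equal to $1$ on $(-\infty,0)$, let
$$\cL_Rf(x)=p_Rf'(x)+\int\big(f(x-R)-f(x)\big)\,d\nu,\qquad x\ge0,$$
where $f'$ is the right derivative. The HJB equation is $\inf_{R\in\cR}\cL_R\psi_\cR=0$. No regularity of $\psi_\cR$ will be needed.

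\section{Main results}
We begin with the idea of the construction. Let $\delta=1-\psi_\cR$. When the HJB equation is divided by $\delta'(x)$, a retained loss $r$ is charged the amount $(\delta(x)-\delta(x-r))/\delta'(x)$. For small $r$ this is close to
$$e_a(r)=\frac{e^{ar}-1}{a},$$
where $a=-\delta''/\delta'$ is the risk aversion of \cite{P}. For $r>x$ it equals $s=\delta/\delta'$, the ``fear of ruin'' of \cite{AK}. If we charge $\min\{e_a(r),s\}$ for every $r$, the HJB equation becomes a relation between the two numbers $a$ and $s$. Since $s'=1+as$, it can then be integrated. The theorems below bound the error of this replacement.

\subsection{The explicit function}
For $a>0$ let $M_k(a)=a^{-1}\log\lambda_k$ and
\begin{equation}\label{phi}
\varphi_k(a,u)=\min_{0\le r\le u}\{\lambda_k(u-r)+e_a(r)\}=\int_0^u\min\{e^{ar},\lambda_k\}\,dr .
\end{equation}
The minimum is attained at $r=u\wedge M_k(a)$. The function $\Phi(a)=\int\varphi(a,u)\,d\nu$ has the continuous positive derivative $\int\int_0^{u\wedge M(a)}re^{ar}\,dr\,d\nu$, and it increases from $\int u\,d\nu$ to $\int\lambda u\,d\nu$. By (\ref{ass}) there is a unique $\gamma>0$ with $\Phi(\gamma)=p$. This is the maximal adjustment coefficient.

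Fix a menu $\cR$ and define, for $a,s>0$,
\begin{equation}\label{K}
K(a,s)=\inf_{R\in\cR}\Big\{q(R)+\int\min\{e_a(R),s\}\,d\nu\Big\}.
\end{equation}
Let $s_0=\inf\{s>0:K(a,s)\ge p\text{ for some }a>0\}$.

\begin{lemma}\label{lemK}
The function $K$ is continuous and nondecreasing in each variable, and
\begin{equation}\label{Kall}
\int\min\{\varphi(a,u),s\}\,d\nu\le K(a,s)\le\Phi(a),
\end{equation}
with equality on the left when $\cR=\cR_\all$. We have $0<s_0<\infty$ and $K(a,s_0)\le p$ for all $a$. For $s>s_0$ the equation
\begin{equation}\label{root}
K(a,s)=p
\end{equation}
has a smallest root $a=\alpha(s)$. The function $\alpha$ is nonincreasing, and $\alpha\ge\gamma$. When $\cR=\cR_\all$, $s_0$ is the unique solution of $\int\min\{\lambda u,s_0\}\,d\nu=p$.
\end{lemma}

We set $\alpha(s_0)=\infty$, with the conventions $1/\infty=0$, $e_\infty(0)=0$ and $\varphi_k(\infty,u)=\lambda_ku$.

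\begin{defn}
For $s\ge s_0$ let
\begin{equation}\label{Psi}
\xi(s)=\int_{s_0}^s\frac{dt}{1+t\alpha(t)},\qquad
\Psi(\xi(s))=1-\exp\Big(-\int_s^\infty\frac{dt}{t(1+t\alpha(t))}\Big),
\end{equation}
and let $\Psi=1$ on $(-\infty,0)$. We write $\Psi_\cR$ when the menu has to be shown.
\end{defn}

\begin{lemma}\label{lemPsi}
The map $\xi$ is an increasing homeomorphism of $[s_0,\infty)$ onto $[0,\infty)$. On $[0,\infty)$, $\Psi$ is continuously differentiable and decreases strictly to $0$. Put $S=\xi^{-1}$, $A=\alpha\circ S$ and $y=-\Psi'$. Then:
\begin{itemize}
\item[(i)] $1-\Psi=Sy$ and $y(x)=y(0)\exp(-\int_0^xA(t)\,dt)$.
\item[(ii)] For $0<r\le x$ we have $\Psi(x-r)-\Psi(x)\ge y(x)e_{A(x)}(r)$. If $0<z\le x-r$, then also $\Psi(x-r)-\Psi(x)\le y(x)e_{A(z)}(r)$.
\item[(iii)] $\Psi/y$ is nondecreasing, and $1/A\le\Psi/y\le1/\gamma$.
\item[(iv)] $e^{\gamma x}\Psi(x)$ is nonincreasing on $[0,\infty)$ and at most $1/(1+\gamma s_0)$.
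\end{itemize}
\end{lemma}

\subsection{Two-sided bounds}
We need a verification lemma.

\begin{lemma}\label{ver}
Let $f:\mathbb R\to[0,1]$ be nonincreasing and equal to $1$ on $(-\infty,0)$. Suppose that on $[0,\infty)$ it is Lipschitz, and continuously differentiable except possibly at one point.
\begin{itemize}
\item[(i)] If $f$ decreases strictly to $0$ on $[0,\infty)$, and $\cL_Rf(x)\ge0$ for all $x\ge0$ and $R\in\cR$, then $\psi_\cR\ge f$.
\item[(ii)] Let $G=\{f<1\}$. Let $(\rho^x)_{x\in G}$ be a Borel family of treaties such that $\cL_{\rho^x}f(x)\le0$ and $p_{\rho^x}$ has a positive lower bound on each compact subset of $G$. Then the feedback $R_t=\rho^{X_{t-}}$ is well defined until $X$ leaves $G$. However it is continued, its ruin probability is at most $f(x)$.
\end{itemize}
\end{lemma}

\begin{prop}\label{low}
For every menu, $\psi_\cR\ge\Psi_\cR$.
\end{prop}
\pf Let $x>0$. By Lemma \ref{lemPsi}(ii) for $r\le x$, and by (i) for $r>x$,
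$$\Psi(x-r)-\Psi(x)\ge y(x)\min\{e_{A(x)}(r),S(x)\}.$$
Hence, for every $R\in\cR$,
\begin{equation}\label{sub}
\cL_R\Psi(x)\ge y(x)\big[K(A(x),S(x))-p\big].
\end{equation}
The right side is zero by (\ref{root}). Letting $x\downarrow0$ gives $\cL_R\Psi(0)\ge0$ as well, so Lemma \ref{ver}(i) applies.\qed

For the upper bound, the insurer acts as if its capital were smaller than it is. At capital $x$ it uses the parameters that belong to
\begin{equation}\label{lag}
z(x)=\min\{z\ge0:\ y(z)\le\Lambda y(x)\}\le x .
\end{equation}
Fix a constant $B\ge1$; for $\cR_\all$ we shall take $B=1$. For $a\in(0,\infty]$ and $s>0$ put
$$\sigma=\sigma(a,s)=\frac sB-\Big(1-\frac1B\Big)\frac1a,\qquad
d_{a,s}(r)=\begin{cases}\min\{e_a(r),\sigma\},&r\le a^{-1}\log\Lambda,\\ \sigma,&r>a^{-1}\log\Lambda,\end{cases}$$
and let $J(R;a,s)=q(R)+\int d_{a,s}(R)\,d\nu$.

\begin{prop}\label{up}
Let $(R^s)_{s\ge s_0}$ be a Borel family of treaties such that
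\begin{equation}\label{feas}
J(R^s;\alpha(s),s)\le p\qquad\text{for all }s\ge s_0 .
\end{equation}
Then the feedback $\rho^x=R^{S(z(x))}$, followed as long as $B\Lambda\Psi(X_t)<1$, has ruin probability at most $B\Lambda\Psi(x)$.
\end{prop}
\pf Let $h=\min\{1,B\Lambda\Psi\}$. Fix $x\ge0$ with $B\Lambda\Psi(x)\le1$, and write $z=z(x)$, $s=S(z)$ and $a=A(z)$.

Since $\Psi/y$ is nondecreasing and $y(z)\le\Lambda y(x)$, we have $\Psi(z)\le\Lambda\Psi(x)$. By Lemma \ref{lemPsi}(i) and (iii),
$$0\le1-h(x)\le1-B\Psi(z)=y(z)\Big(s-(B-1)\frac{\Psi(z)}{y(z)}\Big)\le By(z)\,\sigma .$$
Thus $\sigma\ge0$ and, for every $r\ge0$,
\begin{equation}\label{big}
h(x-r)-h(x)\le1-h(x)\le B\Lambda y(x)\,\sigma .
\end{equation}

Now let $0<r\le a^{-1}\log\Lambda$. Then $a<\infty$, so $z>0$ and $y(z)=\Lambda y(x)$. Therefore $\log\Lambda=\int_z^xA(t)\,dt\le a(x-z)$, which gives $z\le x-r$. By Lemma \ref{lemPsi}(ii),
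$$h(x-r)-h(x)\le B\Lambda\big(\Psi(x-r)-\Psi(x)\big)\le B\Lambda y(x)\,e_a(r).$$
Together with (\ref{big}), this shows that $h(x-r)-h(x)\le B\Lambda y(x)d_{a,s}(r)$ for all $r\ge0$. Consequently
\begin{equation}\label{super}
\cL_{\rho^x}h(x)\le B\Lambda y(x)\big[J(R^s;a,s)-p\big],
\end{equation}
and the right side is nonpositive by (\ref{feas}).

It remains to bound the premium rate from below. As $d_{a,s}(r)\ge r\wedge\sigma$, condition (\ref{feas}) gives $p_{\rho^x}\ge(\varepsilon_0\wedge\sigma)\,\nu(\rho^x>\varepsilon_0)\ge0$. Then (\ref{ui}) gives $\nu(\rho^x>\varepsilon_0)\ge\kappa/(2D)$, so
\begin{equation}\label{drift}
p_{\rho^x}\ge(\varepsilon_0\wedge\sigma)\,\kappa/(2D).
\end{equation}
By (\ref{big}), $\sigma$ is bounded away from zero on compact subsets of $\{h<1\}$. Lemma \ref{ver}(ii) completes the proof.\qed

For $s\ge s_0$ consider the truncated XL treaty
\begin{equation}\label{txl}
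R^s_k(u)=\begin{cases}u\wedge M_k(\alpha(s)),&\varphi_k(\alpha(s),u)\le s,\\ u,&\varphi_k(\alpha(s),u)>s.\end{cases}
\end{equation}
It is an XL cover from which the claims above a threshold are excluded.

\begin{theorem}\label{main}
For any number of lines, any claim distributions satisfying (\ref{ass}) and every $x\ge0$,
\begin{equation}\label{sand}
\Psi_\all(x)\le\psi_\all(x)\le(1+\theta)\Psi_\all(x).
\end{equation}
The upper bound holds for the ruin probability of the strategy that uses, at capital $x$, the treaty (\ref{txl}) with $s=S(z(x))$.
\end{theorem}
\pf The lower bound is Proposition \ref{low}. Take $B=1$, so that $\sigma=s$, and put $a=\alpha(s)$. In the first case of (\ref{txl}), the integrand $\lambda(u-R^s)+d_{a,s}(R^s)$ of $J$ is at most $\varphi(a,u)$. In the second case it is at most $s$. By Lemma \ref{lemK},
$$J(R^s;a,s)\le\int\min\{\varphi(a,u),s\}\,d\nu=p,$$
also for $s=s_0$. So Proposition \ref{up} applies. Here $\sigma\ge s_0$, so (\ref{drift}) holds at every $x\ge0$ and the feedback is well defined until ruin.\qed

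If all loadings are equal, all lines have the same priority and the same threshold $L$. Equation (\ref{root}) is then Lundberg's equation for the best XL treaty, cut off at $L$:
$$\sum_{k=1}^n\beta_k\int_0^L\min\{e^{ar},\Lambda\}\,(1-F_k(r))\,dr=p,\qquad s=\int_0^L\min\{e^{ar},\Lambda\}\,dr .$$

By Lemma \ref{lemPsi}(iv), $\Lambda\Psi(x+\gamma^{-1}\log\Lambda)\le\Psi(x)$. The required capital is therefore determined to within one XL priority.

\begin{cor}
For $0<\varepsilon<1$ let $x_\varepsilon=\inf\{x\ge0:\psi_\all(x)\le\varepsilon\}$, and define $\hat x_\varepsilon$ in the same way from $\Psi_\all$. Then $\hat x_\varepsilon\le x_\varepsilon\le\hat x_\varepsilon+\max_kM_k(\gamma)$.
\end{cor}

\subsection{Limited XL reinsurance}
Under (\ref{txl}) a larger claim may bring a smaller recovery, which a reinsurer may not accept. We now exclude such treaties.

\begin{lemma}\label{lemL}
Let $\cR\subset\cR_{IC}$ be a menu and let $B=e/(e-1)$. For $s\ge s_0$ let $R^s$ be the LXL treaty with priorities $M_k(\alpha(s))$ in which each $L_k\in[0,\infty]$ is the smallest minimizer of the contribution of line $k$ to $J(\,\cdot\,;\alpha(s),s)$. This family is well defined and Borel, and it satisfies (\ref{feas}).
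\end{lemma}

\begin{theorem}\label{lxl}
If $\cR_{LXL}\subset\cR\subset\cR_{IC}$, then for every $x\ge0$
\begin{equation}\label{sand2}
\Psi_\cR(x)\le\psi_\cR(x)\le\psi_{LXL}(x)\le\frac e{e-1}(1+\theta)\Psi_\cR(x).
\end{equation}
In particular, $\psi_{LXL}\le1.582\,(1+\theta)\,\psi_{IC}$.
\end{theorem}
\pf Combine Proposition \ref{low}, Lemma \ref{lemL} and Proposition \ref{up}.\qed

For $\cR=\cR_{LXL}$, the infimum (\ref{K}) is over two real parameters on each line separately.

\subsection{Investment}
In this subsection the insurer may also hold an amount $\vartheta_t$ in a stock with drift $b\ne0$ and volatility $v>0$, and the interest rate is zero. This adds $\int_0^t\vartheta_s(b\,ds+v\,dW_s)$ to $X_t$. Here $W$ is a Brownian motion independent of the claims, and $\vartheta$ is predictable and locally square integrable. Put $m=b^2/(2v^2)$.

\begin{theorem}\label{inv}
Replace $p$ by $p+m/a$ in the definition of $s_0$ and in (\ref{root}), and define $\Psi$ by (\ref{Psi}). Then (\ref{sand}) and (\ref{sand2}) hold for the ruin probabilities minimized over both reinsurance and investment.
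\end{theorem}
\pf We keep the same $\gamma$. As in Lemma \ref{lemK}, $0<s_0<\infty$, $\alpha$ is nonincreasing, $\alpha\ge\gamma$, and $K(a,s_0)\le p+m/a$ for all $a$. By monotonicity in $a$, the last inequality gives $K(a,s_0)\le p$. Hence Lemma \ref{lemPsi} holds, and the proofs of Theorem \ref{main} and Lemma \ref{lemL} give $J(R^s;\alpha(s),s)\le p+m/\alpha(s)$.

The function $K(a,s)-m/a$ is continuous and strictly increasing in $a$. So $\alpha$ is continuous on $(s_0,\infty)$, and $\Psi''=Ay$ is continuous on $(0,\infty)$. The generator is now $\cL_{R,\vartheta}f=\cL_Rf+b\vartheta f'+\frac12v^2\vartheta^2f''$. We shall use that $-b\vartheta+\frac12v^2a\vartheta^2$ has the minimum $-m/a$, attained at $\vartheta=b/(v^2a)$.

\emph{Lower bound.} By (\ref{sub}), $\cL_{R,\vartheta}\Psi\ge0$ on $(0,\infty)$. For $\varepsilon>0$ let $f(x)=\Psi(x+\varepsilon)$ on $[0,\infty)$ and $f=1$ elsewhere. Then $f$ is $C^2$ on $[0,\infty)$, and $\cL_{R,\vartheta}f\ge0$ there because $f\ge\Psi(\cdot+\varepsilon)$. By It\^o's formula, $f(X_{t\wedge\tau})$ is a bounded submartingale under any strategy. Its local martingale part is bounded above and has bounded jumps, so it has finite quadratic variation by fact (F) of the Appendix.

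On the event that $\tau=\infty$ and $X$ has a finite limit, $f'(X_t)$ stays away from zero, and hence $\int_0^\infty\vartheta_t^2\,dt<\infty$. The investment gain is then $o(t)$. With this extra term, the argument of Lemma \ref{ver}(i) still shows that the event is null, and so $P(\tau<\infty)\ge f(x)$. Let $\varepsilon\downarrow0$.

\emph{Upper bound.} Let $h=\min\{1,B\Lambda\Psi\}$ and $x_*=\min\{x\ge0:B\Lambda\Psi(x)\le1\}$. To $x\ge x_*$ attach the controls $\rho^x$ and $\vartheta(x)=b/(v^2A(z(x)))$. Since $A(x)\le A(z(x))$, inequality (\ref{super}) gives $\cL_{\rho^x,\vartheta(x)}h(x)\le0$.

Both $p_{\rho^x}$ and $\vartheta(x)$ are bounded, and $\vartheta(x)=0$ for $x\le\bar x$, where $\bar x>0$ solves $\Lambda y(\bar x)=y(0)$. The functions $\Psi,\Psi'$ are uniformly continuous on $[0,\infty)$, and so is $\Psi''$ on $[\bar x,\infty)$. Also $h(x'-r)\le h(x-r)$ for $x'\ge x$. Hence there is a function $\omega$ with $\omega(0+)=0$ such that
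\begin{equation}\label{mod}
\cL_{\rho^x,\vartheta(x)}h(x')\le\omega(\Delta)\qquad\text{whenever }x_*\le x\le x'\le x+2\Delta .
\end{equation}

Given $\varepsilon>0$, choose $\Delta_j>0$ with $\sum_{j\ge0}\omega(\Delta_j)\le\varepsilon$, and let $\zeta=\inf\{t:h(X_t)=1\}$. Until $\zeta$ we use piecewise constant controls. During $[j,j+1)$ they are revised at time $j$, after each claim, and whenever $X$ has moved by $\Delta_j$ since the last revision. At a revision time $T$ we adopt the controls of $x=\max\{X_T-\Delta_j,x_*\}$. The coefficients are bounded, so revision times do not accumulate.

Before $\zeta$ and the next revision, $X$ stays in $[x,x+2\Delta_j]$. This is clear if $x>x_*$ or $h(x_*)=1$. In the remaining case $x=x_*=0$, so $\vartheta(x)=0$ and $p_{\rho^x}\ge0$, and $X$ does not decrease between claims. Thus $\zeta\le\tau$. It\^o's formula and (\ref{mod}) give $P(\zeta\le t)\le E\,h(X_{t\wedge\zeta})\le h(X_0)+\varepsilon$. Let $t\to\infty$ and $\varepsilon\downarrow0$.\qed

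\subsection{Dynamic and fixed treaties}
We return to the model without investment. Let $\psi_\stat(x)$ be the infimum of the ruin probability over all treaties that are chosen at time $0$, with knowledge of $x$, and never changed.

\begin{lemma}\label{lemS}
For all $x\ge0$, $\ e^{-\gamma x}/\Lambda\le\psi_\stat(x)\le e^{-\gamma x}$.
\end{lemma}

Together with Theorem \ref{main} and Lemma \ref{lemPsi}(iv), this measures the gain from dynamic reinsurance at every capital:
\begin{equation}\label{gain}
\frac{1+\gamma s_0}{\Lambda^2}\le\frac{e^{-\gamma x}}{\Lambda^2\Psi_\all(x)}\le\frac{\psi_\stat(x)}{\psi_\all(x)}\le\frac{e^{-\gamma x}}{\Psi_\all(x)} .
\end{equation}

\begin{theorem}\label{gap}
If $\int u\log^+u\,d\nu<\infty$, then $\psi_\stat/\psi_\cR$ is bounded on $[0,\infty)$ for every menu. If $\int u\log^+u\,d\nu=\infty$, then $\psi_\stat(x)/\psi_\cR(x)\to\infty$ as $x\to\infty$ for every menu containing $\cR_{LXL}$, while $\psi_\stat/\psi_{XL}$ remains bounded.
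\end{theorem}
The last assertion is in line with the Cram\'er--Lundberg approximation of \cite{S04}, and is included for comparison.

\medskip
\pf Let $\pi(t)=\int(u-t)^+d\nu$. By Fubini's theorem, $\int_1^\infty\pi(t)\,dt/t$ is finite exactly when $\int u\log^+u\,d\nu$ is. For a given menu put
$$\Gamma(s)=\Phi(\alpha(s))-\Phi(\gamma)=\Phi(\alpha(s))-K(\alpha(s),s).$$
By (\ref{Kall}) and $\varphi\le\Lambda u$,
\begin{equation}\label{Gam}
0\le\Gamma(s)\le\Lambda\pi(s/\Lambda).
\end{equation}
So $\alpha(s)\to\gamma$, and Lemma \ref{lemPsi}(i) and (iii) give
$$\lim_{x\to\infty}e^{\gamma x}\Psi(x)=\frac{y(0)}\gamma\exp\Big(-\int_{s_0}^\infty\frac{\alpha(s)-\gamma}{1+s\alpha(s)}\,ds\Big).$$
Since $\Phi'(\gamma)>0$, this limit is positive if and only if $\int^\infty\Gamma(s)\,ds/s<\infty$. In that case $\psi_\stat/\psi_\cR$ is bounded, by Proposition \ref{low} and Lemmas \ref{lemPsi}(iv) and \ref{lemS}. With (\ref{Gam}), this proves the first assertion.

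Next let $\cR=\cR_{LXL}$, $s>\max\{s_0,\gamma^{-1}\log\Lambda\}$, $a=\alpha(s)$ and $L\ge s$. In (\ref{K}) use the priorities $M_k(a)\le L$ and take $L_k=L$. A claim $u\le L$ contributes at most $\varphi_k(a,u)$. A claim $u>L$ contributes at most $\lambda_k(L-M_k(a))+s\le\varphi_k(a,u)-(u-L)+s$. Hence, for almost every $L\ge s$,
$$\Gamma(s)\ge\pi(L)-s\,\nu(u>L)=\pi(L)+s\pi'(L).$$
Multiplying by $e^{L/s}$ and integrating over $[s,s+s^2]$, we obtain
$$\Gamma(s)\ge\pi(s+s^2)-\pi(0)e^{-s}.$$
If $\int u\log^+u\,d\nu=\infty$, it follows that $\int^\infty\Gamma(s)\,ds/s=\infty$, so $e^{\gamma x}\Psi(x)\to0$. Theorem \ref{lxl} and Lemma \ref{lemS} give $\psi_\stat/\psi_{LXL}\to\infty$. The same then holds for every larger menu.

Finally let $\cR=\cR_{XL}$ and $a=\gamma$, and consider line $k$ in (\ref{K}). A priority $M$ with $e_\gamma(M)\le s$ contributes at least $\beta_k\int\varphi_k(\gamma,u)\,dF_k$. Any other priority contributes at least $\beta_k\int\min\{e_\gamma(u),s\}\,dF_k$. For large $s$ the second quantity is at least the first. This follows from monotone convergence if $F_k(M_k(\gamma))<1$, and otherwise the two are eventually equal. Thus $K(\gamma,s)\ge p$ and $\Gamma(s)=0$ for large $s$.\qed

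\section{Examples}
In both examples $n=1$ and $\beta=1$, and the menu is $\cR_\all$ unless stated otherwise. The first shows that $1+\theta$ in Theorem \ref{main} cannot be replaced by $1+o(\theta)$ as $\theta\to0$.

\begin{example}\rm
Let all claims equal $1$. A treaty is a number $r\in[0,1]$, with net premium rate $p_r=\Lambda r-\kappa$. Put $g=\Lambda\log\Lambda-\theta$. For $\kappa\le g/\log\Lambda$ we find $\gamma=g/\kappa$, $s_0=p$ and $\alpha=\gamma$ on $(p,\infty)$. Hence
$$\Psi(x)=\frac{e^{-\gamma x}}{1+\gamma p}.$$
Let $x_1=\kappa/\theta$ and $c=\gamma x_1=g/\theta$. Let $f(x)=Ce^{-\gamma x}$ for $x\ge x_1$, let $f$ be the chord of this exponential on $[0,x_1]$, and let $f=1$ on $(-\infty,0)$. The chord has slope $-y_0$, where $y_0=C\gamma(1-e^{-c})/c$. Choose $C$ so that $1-C=py_0$. On $[0,\infty)$ we have $f(x)\ge Ce^{-\gamma x}$ and $|f'|\le y_0$. There are three cases.
\begin{itemize}
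\item If $r>x$, then $\cL_rf(x)\ge-py_0+1-C=0$.
\item If $r\le x<x_1$, then $\cL_rf(x)=y_0(\kappa-\theta r)\ge0$.
\item If $r\le x$ and $x\ge x_1$, then $\cL_rf(x)\ge\gamma f(x)[e_\gamma(r)+\Lambda(1-r)-p]\ge0$, by (\ref{phi}).
\end{itemize}
Lemma \ref{ver}(i) gives, for all $x\ge0$,
$$\frac{\psi_\all(x)}{\Psi(x)}\ge\frac{1+\gamma p}{1+\gamma p(1-e^{-c})/c}.$$
As $\kappa\downarrow0$, the right side tends to $c/(1-e^{-c})=1+\theta/4+O(\theta^2)$.
\end{example}

\begin{example}\rm
Let $1-F(u)=(1+2u)^{-3/2}$, a Pareto distribution with mean $1$ and $\pi(t)=(1+2t)^{-1/2}$. Take $p=1.15$ and $\theta=0.2$. The equation for $s_0$ reads $\pi(s_0/1.2)=1/24$, so $s_0=345$. With $M=M_1(\gamma)$, convexity of the exponential gives
\begin{align*}
0.05=\int_0^M(1.2-e^{\gamma r})(1-F(r))\,dr&\ge0.2\int_0^M\Big(1-\frac rM\Big)(1-F(r))\,dr\\
&=0.2\Big(1-\frac2{1+\sqrt{1+2M}}\Big).
\end{align*}
So $M\le8/9$ and $\gamma=M^{-1}\log1.2>0.2$. By (\ref{gain}), $\psi_\stat(x)>48\,\psi_\all(x)$ at every capital $x$.

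For the menu $\cR_{LXL}$, the layer from $0$ to $127.5$ gives $K(a,s)\le1.125+s/4096$ for all $a$, and hence $s_0\ge102.4$. Theorem \ref{lxl} and Lemmas \ref{lemPsi}(iv) and \ref{lemS} now give $\psi_\stat(x)>9\,\psi_{LXL}(x)$ for every $x\ge0$.
\end{example}

\section{Discussion}
Up to the factor $1+\theta$, the dynamic problem reduces to the static equation (\ref{root}) and the integrals (\ref{Psi}). This bears on both practical issues in \cite{MZ}. As to the choice of contract, LXL on every line is within a constant factor of any incentive-compatible arrangement, whatever the claim distributions. Unlimited XL does not have this property. As to the value of adjusting the treaty, it is given by (\ref{gain}) and Theorem \ref{gap}. The strategies constructed here obtain their gain by leaving the largest claims uncovered when capital is low. The ruin criterion rewards this because it ignores the size of the deficit.

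We have not found the best constants in (\ref{sand}) and (\ref{sand2}). Our upper bounds also do not cover purely proportional or purely XL menus, or premium principles other than the expected value principle.

\section*{Appendix}
We use the following standard fact.

\medskip\noindent
(F) Almost surely, a local martingale with bounded jumps either converges and has finite quadratic variation, or has upper limit $+\infty$ and lower limit $-\infty$.

\medskip\noindent
{\bf Proof of Lemma \ref{lemK}.}
Monotonicity is clear. Since $e_a(r)\ge r$, we have $\min\{e_a(r),s\}=\min\{e_a(r\wedge s),s\}$. This is continuous in $(a,s)$ uniformly in $r$, so $K$ is continuous. Next,
$$\min_{0\le r\le u}\big[\lambda_k(u-r)+\min\{e_a(r),s\}\big]=\min\{\varphi_k(a,u),s\}.$$
The minimum is attained at $u\wedge M_k(a)$ if $\varphi_k(a,u)\le s$, and at $u$ otherwise. This proves the left inequality in (\ref{Kall}), with equality for $\cR_\all$. The XL treaty with priorities $M_k(a)$ gives the right inequality.

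Buying no reinsurance shows that $K(a,s)\le\beta s$, so $s_0\ge p/\beta$. As $a\to\infty$, the left side of (\ref{Kall}) increases to $\int\min\{\lambda u,s\}\,d\nu$. This function of $s$ is continuous, tends to $\int\lambda u\,d\nu>p$, and is strictly increasing while it is below that limit. Hence $s_0<\infty$, and $s_0$ is as stated for $\cR_\all$.

For $s<s_0$ we have $K(a,s)<p$, so $K(a,s_0)\le p$ by continuity. For $s>s_0$, $K(a,s)\ge p$ for some $a$, whereas $K(a,s)\le\Phi(a)<p$ for $a<\gamma$. So the smallest root exists and is at least $\gamma$. It is nonincreasing in $s$ because $K$ is nondecreasing in $s$.\qed

\noindent
{\bf Proof of Lemma \ref{lemPsi}.}
The function $\alpha$ is finite on $(s_0,\infty)$, bounded near infinity and at least $\gamma$. So $\xi$ is a homeomorphism onto $[0,\infty)$, and the second integral in (\ref{Psi}) converges. The substitution $z=\xi(t)$ gives
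$$\log(1-\Psi(x))=-\int_x^\infty\frac{dz}{S(z)},\qquad
\int_0^x\Big(\frac1{S(z)}+A(z)\Big)dz=\log\frac{S(x)}{s_0}.$$
By the first identity, $\Psi$ is $C^1$, tends to $0$, and has $y=(1-\Psi)/S>0$. The second identity then yields (i). From (i),
\begin{align*}
\frac{\Psi(x-r)-\Psi(x)}{y(x)}&=\int_0^r\exp\Big(\int_{x-t}^xA(z)\,dz\Big)dt,\\
\frac{\Psi(x)}{y(x)}&=\int_0^\infty\exp\Big(-\int_x^{x+t}A(z)\,dz\Big)dt .
\end{align*}
As $A$ is nonincreasing and $A\ge\gamma$, (ii) and (iii) follow. Finally, $y\ge\gamma\Psi$ shows that $e^{\gamma x}\Psi(x)$ is nonincreasing, and $1-\Psi(0)=s_0y(0)\ge\gamma s_0\Psi(0)$. This is (iv).\qed

\noindent
{\bf Proof of Lemma \ref{ver}.}
For any strategy,
$$f(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\cL_{R_s}f(X_s)\,ds$$
is a martingale, by the chain rule between claims and compensation of the jumps. The exceptional point of $f$ does no harm, because $p_{R_s}=0$ for almost every $s$ at which $X_s$ equals that point.

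(i) The process $f(X_{t\wedge\tau})$ is a bounded submartingale, so it converges. Since $f$ is strictly decreasing, $X_t$ has a limit in $[0,\infty]$ on $\{\tau=\infty\}$. On that event, (\ref{ui}) gives
$$0\le X_t\le x-\frac{\kappa t}2+D\int_0^t\nu(R_s>\varepsilon_0)\,ds .$$
So the last integral diverges. It is the compensator of the number of retained claims larger than $\varepsilon_0$, and by (F) there are infinitely many of these. The limit of $X_t$ therefore cannot be finite. Thus $f(X_t)\to0$ on $\{\tau=\infty\}$, and $f(x)\le P(\tau<\infty)$.

(ii) If $x\notin G$ there is nothing to prove. The set $G$ is an interval unbounded to the right. Between claims, $X$ is obtained by inverting $x\mapsto\int^xdz/p_{\rho^z}$, and it increases. So $X$ can leave $G$ only at a claim time $\zeta$, and $\zeta\le\tau$. The process $f(X_{t\wedge\zeta})$ is a nonnegative supermartingale, equal to $1$ on $\{\zeta\le t\}$. Hence $P(\tau<\infty)\le P(\zeta<\infty)\le f(x)$.\qed

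\noindent
{\bf Proof of Lemma \ref{lemL}.}
The contribution of line $k$ is $\beta_kJ_k(a,s,L)$, where
$$J_k(a,s,L)=\int\big[\lambda_kI(u)+d_{a,s}(u-I(u))\big]\,dF_k(u),\qquad I(u)=(u\wedge L-M_k(a))^+ .$$
As a function of $(a,s,r)\in(0,\infty]\times(0,\infty)\times[0,\infty)$, $d_{a,s}(r)$ is continuous and at most $\sigma$ on the closed set $\{r\le a^{-1}\log\Lambda\}$, and equals $\sigma$ elsewhere. It is therefore lower semicontinuous, and it is at least $\min\{0,\sigma\}$. By Fatou's lemma, $J_k$ is lower semicontinuous.

It follows that for each $\ell\le\infty$ the minimum of $J_k$ over $L\in[0,\ell]$ is attained and is lower semicontinuous in $(a,s)$. The smallest minimizer over $[0,\infty]$ is at most $\ell$ exactly when the minima over $[0,\ell]$ and $[0,\infty]$ agree. It is thus a Borel function of $(a,s)$, and $R^s$ is Borel in $s$.

Put $J^*(a,s)=\sum_k\beta_k\min_LJ_k(a,s,L)$. We claim that $J^*(a,s)\le K(a,s)$ for finite $a$. Let $R\in\cR$, and note that each $R_k$ is continuous and nondecreasing. Let $w=a^{-1}\log(1+as)$, so that $e_a(w)=s$, and take $L=\sup\{u:R_k(u)\le w\}\ge w$. For $u\le L$ the integrand of $J_k$ is at most
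$$\varphi_k(a,u)\le\lambda_k(u-R_k(u))+e_a(R_k(u)),$$
and here $e_a(R_k(u))\le s$.

For $u>L$ we have $e_a(R_k(u))>s$, and $u-R_k(u)\ge L-R_k(L)=L-w$ by incentive compatibility. The inequality $\log t\le t/e$ and the choice of $B$ give
$$\lambda_k(w-M_k(a))^+=\frac{\lambda_k}a\log^+\frac{1+as}{\lambda_k}\le\frac{1+as}{ea}=s-\sigma .$$
So for $u>L$ the integrand of $J_k$ is at most
$$\lambda_k(L-M_k(a))^++\sigma\le\lambda_k(L-w)+s\le\lambda_k(u-R_k(u))+s .$$
Integrating, summing over $k$ and taking the infimum over $R$ proves the claim.

For $s>s_0$ we obtain $J^*(\alpha(s),s)\le K(\alpha(s),s)=p$. For $s=s_0$, lower semicontinuity gives $J^*(\infty,s_0)\le\liminf_{a\to\infty}K(a,s_0)\le p$.\qed

\noindent
{\bf Proof of Lemma \ref{lemS}.}
The XL treaty with priorities $M_k(\gamma)$ satisfies $p_R=\int e_\gamma(R)\,d\nu$. Its adjustment coefficient is thus $\gamma$, and the upper bound is Lundberg's inequality.

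Now fix any treaty $R$, and let $\psi^R$ be its ruin probability, extended by $1$ to $(-\infty,0)$. We use two classical facts \citep{AA}. If $p_R\le\int R\,d\nu$, then ruin is certain. Otherwise
$$\psi^R(x)=\int_0^\infty\psi^R(x-t)H(t)\,dt,\qquad x\ge0,$$
where $H(t)=\nu(R>t)/p_R$ and $\int_0^\infty H(t)\,dt<1$.

Consider the second case. From $\varphi_k(\gamma,u)\le\varphi_k(\gamma,R_k(u))+\lambda_k(u-R_k(u))$ and $\Phi(\gamma)=p$ we get $p_R\le\int\varphi(\gamma,R)\,d\nu$. Therefore
$$\int_0^\infty\min\{e^{\gamma t},\Lambda\}H(t)\,dt\ge1 .$$
Let $f(x)=e^{-\gamma x}/\Lambda$ for $x\ge0$ and $f=1$ on $(-\infty,0)$. For $x,t\ge0$ we have $f(x-t)\ge f(x)\min\{e^{\gamma t},\Lambda\}$, so $f(x)\le\int_0^\infty f(x-t)H(t)\,dt$. Hence
$$\sup(f-\psi^R)^+\le\sup(f-\psi^R)^+\int_0^\infty H(t)\,dt,$$
which forces $f\le\psi^R$.\qed

\begin{thebibliography}{99}
\bibitem[Angoshtari and Young(2020)]{AY} Angoshtari, B. and Young, V. R. (2020). Optimal insurance to minimize the probability of ruin: inverse survival function formulation. arXiv:2012.03798.
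\bibitem[Asmussen and Albrecher(2010)]{AA} Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd edn. World Scientific.
\bibitem[Aumann and Kurz(1977)]{AK} Aumann, R. J. and Kurz, M. (1977). Power and taxes. \emph{Econometrica} 45, 1137--1161.
\bibitem[Azcue and Muler(2014)]{AM} Azcue, P. and Muler, N. (2014). \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}. Springer.
\bibitem[Chi and Tan(2011)]{CT} Chi, Y. and Tan, K. S. (2011). Optimal reinsurance under VaR and CVaR risk measures: a simplified approach. \emph{ASTIN Bulletin} 41, 487--509.
\bibitem[Cohen and Young(2020)]{CY} Cohen, A. and Young, V. R. (2020). Rate of convergence of the probability of ruin in the Cram\'er--Lundberg model to its diffusion approximation. \emph{Insurance: Mathematics and Economics} 93, 333--340.
\bibitem[Gaier et al.(2003)]{GGS} Gaier, J., Grandits, P. and Schachermayer, W. (2003). Asymptotic ruin probabilities and optimal investment. \emph{Annals of Applied Probability} 13, 1054--1076.
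\bibitem[Gajek and Zagrodny(2004)]{GZ} Gajek, L. and Zagrodny, D. (2004). Reinsurance arrangements maximizing insurer's survival probability. \emph{Journal of Risk and Insurance} 71, 421--435.
\bibitem[Hipp and Taksar(2010)]{HT} Hipp, C. and Taksar, M. (2010). Optimal non-proportional reinsurance control. \emph{Insurance: Mathematics and Economics} 47, 246--254.
\bibitem[Hipp and Vogt(2003)]{HV} Hipp, C. and Vogt, M. (2003). Optimal dynamic XL reinsurance. \emph{ASTIN Bulletin} 33, 193--207.
\bibitem[Klinge and Schmeck(2026)]{KS} Klinge, J. and Schmeck, M. D. (2026). Optimal dynamic prevention in the classical risk model. arXiv:2612.10829.
\bibitem[Liang et al.(2020)]{LLY} Liang, X., Liang, Z. and Young, V. R. (2020). Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. \emph{Insurance: Mathematics and Economics} 92, 128--146. arXiv:2007.02547.
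\bibitem[Masoumifard and Zokaei(2020)]{MZ} Masoumifard, K. and Zokaei, M. (2020). The optimal dynamic reinsurance strategies in multidimensional portfolio. arXiv:2001.01646.
\bibitem[Meng and Zhang(2010)]{MeZ} Meng, H. and Zhang, X. (2010). Optimal risk control for the excess of loss reinsurance policies. \emph{ASTIN Bulletin} 40, 179--197.
\bibitem[Pratt(1964)]{P} Pratt, J. W. (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.
\bibitem[Schmidli(2001)]{S01} Schmidli, H. (2001). Optimal proportional reinsurance policies in a dynamic setting. \emph{Scandinavian Actuarial Journal} 2001(1), 55--68.
\bibitem[Schmidli(2002)]{S02} Schmidli, H. (2002). On minimizing the ruin probability by investment and reinsurance. \emph{Annals of Applied Probability} 12, 890--907.
\bibitem[Schmidli(2004)]{S04} Schmidli, H. (2004). On Cram\'er--Lundberg approximations for ruin probabilities under optimal excess of loss reinsurance. Working paper, University of Copenhagen.
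\bibitem[Schmidli(2008)]{S08} Schmidli, H. (2008). \emph{Stochastic Control in Insurance}. Springer.
\bibitem[Waters(1983)]{W} Waters, H. R. (1983). Some mathematical aspects of reinsurance. \emph{Insurance: Mathematics and Economics} 2, 17--26.
\end{thebibliography}
\end{document}
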